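# Preference-based evolutionary policy search: which selection rules converge?

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when evolutionary policy search from ordinal comparisons converges, in a model where a growing population over a finite set of policies evolves by selection alone. Suppose first that histories are totally ordered and each offspring is rolled out once. Then rank-based selection converges almost surely on every problem if and only if a polynomial formed from its weights is convex and not affine. If the polynomial is not convex, computing an equilibrium of the rule to inverse-polynomial accuracy is PPAD-hard. For partially ordered histories, no weighting of the Copeland ranking converges on all problems, whether offspring are compared by a fixed number of rollouts or by error-free racing. We give a different rule, with three offspring, that converges for every preference relation. With one rollout per offspring, its limit is a randomized Condorcet winner up to any prescribed margin. With two, it is an exact one, which no fixed single-rollout rule achieves. A variant with mutation reaches an approximate Condorcet winner after polynomially many rollouts.

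**Keywords** Preference learning · Reinforcement learning · Evolutionary direct policy search · Rank-based selection · Condorcet winner

## 1 Introduction

In preference-based reinforcement learning, an agent is told which of two histories is better, but not by how much. Busa-Fekete et al. (2014) observed that evolution strategies suit this feedback, because they only need a ranking of their offspring. Their method, PB-EDPS, compares candidate policies in a race over sampled rollouts, sorts them by Copeland score, and passes the best on to the next generation. They also identified the main obstacle. The relation "tends to produce the better history" can be cyclic, so an unbeaten policy, or *Condorcet winner*, generally exists only among randomized policies.

Their guarantees concern a single generation. They left open whether the complete search converges, and how much effort one selection step deserves. We study both questions in a model that isolates the effect of selection: offspring are drawn from a population over finitely many policies, and a selected offspring is added to that population. Any randomized policy over this set can then be approximated, so a failure cannot be blamed on the form of the search distribution. We do not analyze the Gaussian update of CMA-ES.

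Our answer has three parts.

1. *Total orders.* With one rollout per offspring, a rank-based rule converges on all problems exactly when its weight polynomial is convex and not affine. Keeping the best of three passes this test, as do the logarithmic weights of CMA-ES. Linear ranking fails, and so does keeping the best $\kappa\ge2$ with equal weights. For non-convex weights, changing the optimizer does not help, since approximating an equilibrium of the rule is PPAD-hard.
2. *Partial orders.* Every weighting of the Copeland ranking fails on some problem, already for Pareto dominance on two criteria. This holds for every fixed number of rollouts, and also for error-free racing.
3. *A rule that always converges.* A rule with three offspring and no racing converges almost surely for every preference relation. One rollout per offspring gives a Condorcet winner up to any prescribed margin, and two give an exact one.

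Section 2 sets up the search process, and Sect. 3 states the results. Convergence is proved in Sect. 4 and divergence in Sect. 5. Section 6 adds mutation to obtain a finite-time bound. We discuss related work in Sect. 7 and conclude in Sect. 8.

## 2 Evolutionary search with ordinal selection

### 2.1 Policies and preferences

A *problem* consists of $K\ge2$ policies $\pi_1,\dots,\pi_K$ in an episodic Markov decision process and a measurable asymmetric relation $\succ$ on histories. A rollout of $\pi_j$ is an independent draw from its history distribution $P_j$. We put
$$A(h,h')=\mathbb I\{h\succ h'\}-\mathbb I\{h'\succ h\}.$$
A problem is *ordered* if there is a measurable real score $V$, never observed, such that $h\succ h'$ exactly when $V(h)>V(h')$. It is a *Pareto problem* if histories are compared by Pareto dominance on two real criteria. Our counterexamples are one-step processes, so we describe them by listing the $P_j$.

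A probability vector $p$ on $\{1,\dots,K\}$ describes both a population and a randomized policy, with history distribution $P_p=\sum_jp_jP_j$. The *margin* of $\pi_j$ over $p$ is
$$m_j(p)=\mathbb E_{h\sim P_j,\,h'\sim P_p}\,A(h,h').$$
We write $\pi_i\gg\pi_j$ if $m_i(e_j)>0$, where $e_j$ is the $j$th unit vector.

**Definition 1** The vector $p$ is an *$\epsilon$-Condorcet winner* if $m_j(p)\le\epsilon$ for all $j$. For $\epsilon=0$, it is a *Condorcet winner*.

A Condorcet winner exists by the minimax theorem.

### 2.2 The search process

A *selection rule* turns comparisons among $\lambda\ge2$ offspring into probabilities $\omega_1,\dots,\omega_\lambda$ whose sum lies in $(0,1]$. It treats the offspring symmetrically and is the same in every generation. Algorithm 1 shows the resulting search.

**Algorithm 1** Search by selection

1. Start with $N_j\ge1$ copies of each $\pi_j$.
2. **for** $t=0,1,2,\dots$ **do**
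3. &emsp;Set $N=\sum_jN_j$, $\gamma_t=1/N$ and $p(t)=(N_1,\dots,N_K)/N$.
4. &emsp;Draw $\lambda$ offspring independently from $p(t)$.
5. &emsp;Roll them out, compare them, and compute $\omega_1,\dots,\omega_\lambda$.
6. &emsp;Select at most one offspring, the $i$th with probability $\omega_i$, and add a copy of it.

A rule *converges* on a problem if $p(t)$ converges almost surely from every initial population.

### 2.3 Equilibria

The *fitness* of $\pi_j$ in population $p$ is
$$\Phi_j(p)=\lambda\,\mathbb E[\omega_1\mid\text{the first offspring is }\pi_j]\in[0,\lambda].$$
It is a polynomial in $p$, and $\pi_j$ is copied with probability $p_j\Phi_j(p)$. Put
$$\bar\Phi(p)=\langle p,\Phi(p)\rangle,\qquad v_j(p)=\Phi_j(p)-\bar\Phi(p),\qquad \operatorname{gap}(p)=\max_jv_j(p).$$

**Definition 2** A population $p$ is an *equilibrium* if $\operatorname{gap}(p)=0$. The *equilibrium problem* of a rule is to find $p$ with $\operatorname{gap}(p)\le\epsilon$, given the relation $\succ$, finitely supported rational distributions $P_j$, and $1/\epsilon$ in unary.

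At an equilibrium, selection favors no policy over the population. One always exists: apply Brouwer's theorem to the Euclidean projection of $p+\Phi(p)$ onto the simplex.

The next lemma lets us argue about individual sample paths.

**Lemma 3** *Almost surely, $\gamma_t\to0$, $\sum_t\gamma_t=\infty$, and*
$$\log p_j(t)=\log p_j(0)+\sum_{s<t}\gamma_sv_j(p(s))+\rho_j(t),\tag{1}$$
*where each $\rho_j(t)$ converges. Moreover, $\sup_{j,t}|\rho_j(t)|\to0$ in probability as $\min_jN_j(0)\to\infty$. Almost surely, if $p(t)$ converges, its limit is an equilibrium.*

*Proof* Let $X_t=1/N_j(t)$ if $\pi_j$ is copied in generation $t$, and $X_t=0$ otherwise. Its conditional mean is $\gamma_t\Phi_j(p(t))$, and
$$\sum_tX_t^2\le\sum_{k\ge N_j(0)}k^{-2}\le 2/N_j(0).$$
The centered partial sums of $X_t$ thus form a martingale with second moment at most $2/N_j(0)$. It converges almost surely, and Doob's inequality bounds its supremum. The increment of $\log N_j$ is $\log(1+X_t)$, which differs from $X_t$ by at most $X_t^2$.

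The same argument applies to $\log N$, with $\bar\Phi$ in place of $\Phi_j$. Subtracting gives (1). Since $N(t)\le N(0)+t$, we have $\sum_t\gamma_t=\infty$. Since $\bar\Phi$ is positive and continuous, it follows that $\log N(t)\to\infty$. Finally, a limit with $v_j>0$ would force $\log p_j(t)\to\infty$ in (1). □

## 3 Selection rules and main results

### 3.1 Copeland selection

A *Copeland rule* is specified by a number $n$ of rollouts per offspring and by weights $w_1\ge\dots\ge w_\lambda\ge0$ with $\sum_kw_k=1$ and $w_1>w_\lambda$. One offspring *beats* another if the sum of $A$ over their $n^2$ pairs of rollouts is positive. For $n=\infty$, which we call *exact racing*, beating means $\gg$. As in PB-EDPS, the offspring are sorted by their numbers of wins. Ties are broken uniformly at random, and position $k$ is selected with probability $w_k$.

The *weight polynomial* of the rule is
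$$W(u)=\lambda\sum_{k=1}^\lambda w_k\binom{\lambda-1}{k-1}u^{\lambda-k}(1-u)^{k-1},\qquad 0\le u\le1.$$
It satisfies $\int_0^1W=1$, and $W'>0$ on $(0,1)$.

**Theorem 4** *Consider a Copeland rule with $n=1$.*

*(a) If $W$ is convex and not affine, the rule converges on every ordered problem. All equilibria have the same distribution of scores, and each is a $(2W^{-1}(1)-1)$-Condorcet winner.*

*(b) Otherwise, the rule fails to converge on an ordered problem with three policies.*

*(c) If $W$ is not convex and the weights are rational, the equilibrium problem is PPAD-hard for ordered problems.*

For convex $W$, the equilibrium problem for ordered problems is solvable in randomized polynomial time (Theorem 17).

The criterion is easy to apply, since the Bernstein coefficients of $W''$ are proportional to $w_k-2w_{k+1}+w_{k+2}$. For $\lambda\ge3$, part (a) covers selection of the single best offspring. It also covers the weights $w_k\propto\max\{0,\log\frac{\lambda+1}{2k}\}$ of CMA-ES (Hansen 2016). Linear ranking has affine $W$. Equal weights on the best $\kappa<\lambda$ offspring give $W'(u)\propto u^{\lambda-1-\kappa}(1-u)^{\kappa-1}$, so $W$ is not convex when $\kappa\ge2$.

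Once histories can be incomparable, no choice of weights works.

**Theorem 5** *Every Copeland rule, with any $n\in\mathbb N\cup\{\infty\}$, fails to converge on some Pareto problem. If $\lambda\ge3$, the following also hold.*

*(a) For $n=\infty$, there is a Pareto problem on which $p(t)$ almost surely has no limit, whatever the initial population.*

*(b) For finite $n$ and rational weights, the equilibrium problem is PPAD-hard for Pareto problems.*

### 3.2 Selection from triples

Let $\lambda=3$ and fix $b\in(0,1/2]$. Write $A_{ij}=-A_{ji}\in\{-1,0,1\}$ for the result of comparing a rollout of offspring $i$ with one of offspring $j$. For $\{i,j,k\}=\{1,2,3\}$, the *triple rule* sets
$$\omega_i=\frac1{30}\Big[5+A_{ij}+A_{ik}+b\big(A_{ij}A_{ik}+A_{ij}A_{jk}+A_{ik}A_{kj}\big)\Big].\tag{2}$$
These numbers lie in $(0,1/3)$. The linear terms count wins and losses. The first product makes the weight convex in that count, and the other two give credit for beating a winner.

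In the *one-rollout version*, each offspring uses the same history in both of its comparisons. In the *two-rollout version*, it uses a fresh history for each.

**Theorem 6** *Both versions of the triple rule converge on every problem. Almost surely, the limit is a $(b/2)$-Condorcet winner in the one-rollout version and an exact Condorcet winner in the two-rollout version.*

The theorem needs no transitivity of $\succ$, no gap between policies, and no uniqueness of the winner. The next statement shows that its resources cannot be reduced, and that exact racing is no substitute for them.

**Proposition 7** *Consider rules that use one rollout per offspring and see only the comparisons between these rollouts.*

*(a) No such rule converges to an exact Condorcet winner on all ordered problems.*

*(b) There is $\epsilon_1>0$ such that no such rule with $\lambda=2$ converges to an $\epsilon_1$-Condorcet winner on all ordered problems.*

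*Furthermore:*

*(c) For every $\epsilon<1/3$, any procedure that sees only the relation $\gg$ outputs, on some ordered problem, a vector $p$ with $\mathbb E\max_jm_j(p)>\epsilon$.*

By comparison, keeping the best of three single rollouts has $W(u)=3u^2$. On ordered problems it therefore guarantees a margin of at most $2/\sqrt3-1<0.155$. Single comparisons retain the size of a margin in their expectation, whereas exact racing keeps only its sign.

## 4 Analysis of the convergent rules

### 4.1 A convergence criterion

Define
$$D(p,q)=-\langle p-q,\Phi(p)-\Phi(q)\rangle .$$
We use two conditions.

- **(M)** $D(p,q)\ge0$ for all populations $p,q$.
- **(S)** If $p,p'$ have the same support and $D(p,q)=D(p',q)=0$, then $\langle p'-p,\Phi(p)-\Phi(q)\rangle=0$.

Condition (M) defines a stable game in the sense of Hofbauer and Sandholm (2009). Condition (S) excludes undamped cycles, but allows a continuum of equilibria.

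**Proposition 8** *Under (M) and (S), the rule converges.*

*Proof* Fix a sample path on which Lemma 3 holds, and an equilibrium $q$. Put
$$\psi(p)=\langle q,v(p)\rangle=D(p,q)+\langle q-p,\Phi(q)\rangle.\tag{3}$$
Both terms on the right are nonnegative. Multiply (1) by $q_j$ and sum over $j$. As $\log p_j(t)\le0$, we obtain $\sum_t\gamma_t\psi(p(t))<\infty$.

We first show that every cluster point $\hat p$ satisfies
$$\hat p_jv_j(\hat p)=0\quad\text{for all }j.\tag{4}$$
Assign the time $\sum_{s<t}\gamma_s$ to generation $t$ and interpolate linearly. The resulting path is 2-Lipschitz in $\ell_1$. Consider its pieces of length one that start at generations along which $p(t)\to\hat p$. By Arzelà–Ascoli, a subsequence of them converges uniformly to a path $x$ on $[0,1]$. By (1),
$$x_j(\tau)=\hat p_j\exp\int_0^\tau v_j(x(s))\,ds,$$
so $x$ has constant support.

Summability gives $\int_0^1\psi(x(\tau))\,d\tau=0$, so both terms in (3) vanish along $x$. Now (S) yields
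$$\langle x(\tau)-\hat p,\Phi(\hat p)\rangle=\langle x(\tau)-\hat p,\Phi(q)\rangle=0.$$
Differentiating at $\tau=0$ gives $\sum_j\hat p_jv_j(\hat p)^2=0$, which is (4).

Next we show that the path cannot leave a cluster point $\hat p$. Let $I=\{j:v_j(\hat p)>0\}$. Choose $c>0$ and a closed neighborhood $\mathcal N$ of $\hat p$ on which $v_j\ge c$ for all $j\in I$. By (4), every cluster point in $\mathcal N$ has zero mass on $I$. Given $\epsilon\in(0,1)$, we can therefore choose a generation $s$ such that

- $\mathrm{KL}(\hat p\|p(s))\le\epsilon$;
- each $\rho_j$ oscillates by at most $\epsilon$ from generation $s$ on;
- $\sum_{j\in I}p_j(t)\le\epsilon$ whenever $t\ge s$ and $p(t)\in\mathcal N$.

Suppose that $p(s),\dots,p(t)\in\mathcal N$. For $j\in I$ and $s\le r\le t$, equation (1) gives
$$p_j(r)\le 3p_j(t)\exp\Big(-c\sum_{r\le k<t}\gamma_k\Big).$$
Comparing the sum with an integral, we get
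$$\sum_{r=s}^t\gamma_r\sum_{j\in I}p_j(r)\le3(1+1/c)\epsilon.$$
On the other hand, (M) implies that every $p$ satisfies
$$-\langle\hat p,v(p)\rangle=\langle p-\hat p,\Phi(p)\rangle\le\langle p-\hat p,\Phi(\hat p)\rangle\le\lambda\sum_{j\in I}p_j.$$
Together with (1), these bounds show that
$$\mathrm{KL}(\hat p\|p(t+1))\le\big(2+3\lambda(1+1/c)\big)\epsilon.$$
For small $\epsilon$, Pinsker's inequality puts both $p(s)$ and $p(t+1)$ in $\mathcal N$. By induction, the last bound holds for all $t\ge s$. Since $\epsilon$ was arbitrary, $p(t)\to\hat p$. □

### 4.2 Convex weights

Consider an ordered problem and $n=1$. Sorting by wins is then sorting by score. Let $G$ be the distribution function of $V$ under the uniform mixture of the policies. Replace each score by
$$G(V-)+\xi\,\big(G(V)-G(V-)\big),$$
with independent uniform $\xi\in[0,1]$. This preserves the order almost surely and breaks ties uniformly. The new score is uniform under the uniform mixture, so under $\pi_j$ it has a density $f_j\le K$ on $[0,1]$. Write $F_p$ for its distribution function under $P_p$. Conditioning on the score of the first offspring gives
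$$\Phi_j(p)=\int_0^1W(F_p)f_j,\qquad m_j(p)=2\int_0^1F_pf_j-1.\tag{5}$$

**Lemma 9** *Let $H=F_p-F_q$ and $G_s=F_q+sH$. Then*
$$D(p,q)=\frac12\int_0^1\!\!\int W''(G_s)H^2\,dG_s\,ds.$$

*Proof* By (5), $D(p,q)=-\int_0^1\int W'(G_s)H\,dH\,ds$. Integrate by parts, using $H(0)=H(1)=0$. □

*Proof of Theorem 4(a)* Convexity gives (M). Suppose that $D(p,q)=0$. The polynomial $W''$ has finitely many zeros, and $G_s$ is continuous. Hence $W''(G_s)>0$ almost everywhere with respect to $dG_s$. It follows that $H=0$ almost everywhere with respect to $dF_p+dF_q$, and so $H(u)^2=2\int_0^uH\,dH=0$.

Thus $F_p=F_q$ and $\Phi(p)=\Phi(q)$. This proves (S), and Proposition 8 gives convergence.

Two equilibria satisfy $D(p,q)\le0$, so their score distributions agree. At an equilibrium, Jensen's inequality and (5) give
$$W\big((1+m_j(p))/2\big)\le\Phi_j(p)\le1.$$
This is the claimed bound on the margin. □

### 4.3 The triple rule

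For a finite signed measure $\mu$, let $(A\mu)(h)=\int A(h,h')\,d\mu(h')$. Skew-symmetry gives $\int A\mu\,d\nu=-\int A\nu\,d\mu$. Put $P=P_p$ and $g=AP$. Taking expectations in (2), for the one-rollout version,
$$\Phi_j(p)=\frac12+\frac15\int\Big[g+b\Big(\frac{g^2}2+A(gP)\Big)\Big]dP_j.\tag{6}$$
In the two-rollout version, the three comparisons are independent given the policies. Formula (6) then holds on the space $\{1,\dots,K\}$, with $P_j$ the point mass at $j$ and with kernel $A(i,j)=m_i(e_j)$. We can therefore treat both versions together.

**Lemma 10** *For any skew-symmetric kernel $A$ with values in $[-1,1]$, the fitness (6) satisfies*
$$D(p,q)=\frac b{10}\int\big(A(P_p-P_q)\big)^2\,d(P_p+P_q),$$
*and (M) and (S) hold.*

*Proof* Put $Q=P_q$ and $f=AQ$. By skew-symmetry, $\int(g-f)\,d(P-Q)=0$. The terms multiplied by $b$ contribute
$$\frac12\int(g^2-f^2)\,d(P-Q)-\int(g-f)(g\,dP-f\,dQ)=-\frac12\int(g-f)^2\,d(P+Q).$$
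This proves the identity and (M).

For (S), put $P'=P_{p'}$ and $g'=AP'$. The measures $P$ and $P'$ have the same null sets. Hence $g=g'=f$ almost everywhere with respect to $P+P'+Q$, and
$$\langle p'-p,\Phi(p)-\Phi(q)\rangle=\frac b5\int A\big(f(P-Q)\big)\,d(P'-P)=-\frac b5\int(g'-g)f\,d(P-Q)=0.\qquad□$$

*Proof of Theorem 6* By Lemma 10, Proposition 8 and Lemma 3, the population converges to an equilibrium $p$. Integrating the bracket in (6) against $P$ gives $-\frac b2\int g^2\,dP$. Since $|A(gP)|\le\int|g|\,dP$, every population satisfies
$$5v_j(p)\ge m_j(p)-b\int\Big(|g|-\frac{g^2}2\Big)dP\ge m_j(p)-\frac b2.\tag{7}$$
This proves the one-rollout claim.

For two rollouts, let $q$ be a Condorcet winner and $f=Aq$. Then $f\le0$, and $f_jq_j=0$ for all $j$. Therefore
$$\Phi_j(q)=\tfrac12+\tfrac15\big(f_j+bf_j^2/2\big)\le\tfrac12,$$
with equality exactly when $f_j=0$. In particular, $q$ is an equilibrium.

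Since $p$ is also an equilibrium, $\psi(p)\le0$ in (3), so both terms there vanish. The second gives $f=0$ on the support of $p$, and the first gives $g=f$ there. Hence $g_jp_j=0$ for all $j$, and $v_j(p)=(g_j+bg_j^2/2)/5$. As $v_j(p)\le0$, we conclude that $m_j(p)=g_j\le0$. □

## 5 Analysis of the divergent rules

In this section, indices on a cycle are read modulo its length, and $p^\circ$ is the uniform population.

### 5.1 Three policies

For $K=3$, let $\mathcal O=\{p:p_1p_2p_3>1/100\}$, an open neighborhood of $p^\circ$.

**Lemma 11** *Suppose that $\sum_jv_j\le0$ outside $\mathcal O$. Then, with positive probability, $p(t)$ eventually stays outside $\mathcal O$. If in addition all equilibria lie in $\mathcal O$, the rule does not converge.*

*Proof* Start with $p_1p_2p_3\le1/1000$ and with all counts large. By Lemma 3, $\sup_t\sum_j|\rho_j(t)|\le1$ with probability close to one. On that event, summing (1) over $j$ shows inductively that $p_1p_2p_3\le e/1000$ at all times.

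Every policy has a positive chance of being copied in every generation, so such a start is reached with positive probability from any initial population. Finally, a limit outside $\mathcal O$ would be an equilibrium by Lemma 3. □

Let three policies have scores uniform on $\{3,5,7\}$, $\{1,6,8\}$ and $\{2,4,9\}$. These are the familiar intransitive dice, with
$$m_j(p)=(p_{j-1}-p_{j+1})/9.\tag{8}$$
If $W$ is affine, (5) gives $v_j=a\,m_j$ for some $a>0$. Then $\sum_jv_j=0$, and $p^\circ$ is the only equilibrium. Lemma 11 proves the affine case of Theorem 4(b).

### 5.2 Implementing matrix games

The remaining rules with finite $n$ fail because their fitness can imitate a large class of games.

**Definition 12** A problem *implements* a $K\times K$ matrix $M$ with scale $\sigma>0$ and error $\tau$ if, for some function $c$,
$$|\Phi_i(p)-c(p)-\sigma(Mp)_i|\le\sigma\tau\quad\text{for all }i,p.$$
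A Copeland rule is *expressive* on a class of problems if every $M\in[-1,1]^{K\times K}$ with $M+M^\top$ positive semidefinite can be implemented in that class, with any error $\tau>0$ and with $1/\sigma\le\mathrm{poly}(K,1/\tau)$. For rational weights and $M$, the problem and a rational $\sigma$ must be computable in time polynomial in $1/\tau$ and the size of $M$.

An implementation satisfies
$$\big|v_i(p)/\sigma-\big((Mp)_i-p^\top Mp\big)\big|\le2\tau.\tag{9}$$

**Proposition 13** *If a rule is expressive on a class, it fails to converge on a problem in that class with three policies. If its weights are rational, its equilibrium problem for that class is PPAD-hard.*

*Proof* Take $(Mp)_j=p_j/2+p_{j-1}-p_{j+1}$ on three policies. Then
$$\frac13\sum_j(Mp)_j-p^\top Mp=-\frac12\|p-p^\circ\|_2^2.\tag{10}$$
We claim that only $p^\circ$ satisfies $\max_j(Mp)_j\le p^\top Mp$. A solution with full support equalizes the $(Mp)_j$, so it equals $p^\circ$ by (10). Any other $p$ is supported in some $\{j-1,j\}$ with $p_{j-1}>0$. It is not a solution, because
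$$(Mp)_j-(Mp)_{j-1}=p_{j-1}/2+3p_j/2>0.$$
By compactness, (9) and (10), both hypotheses of Lemma 11 hold once $\tau$ is small enough. The hardness claim is proved in the Appendix. □

The next lemma completes the proof of Theorem 4. On an interval where $W$ is concave, perturbations of the score distribution reinforce themselves. This supplies the symmetric part of $M$, while phase shifts between oscillating perturbations supply its skew part.

**Lemma 14** *If $n=1$ and $W$ is not convex, the rule is expressive on ordered problems.*

*Proof* Choose rationals $0<u_0<u_1<1$ with $W''<0$ on $[u_0,u_1]$. Let $\varphi(u)=((u-u_0)(u_1-u))^4$ on this interval, and $\varphi=0$ elsewhere. Put
$$\alpha=-\tfrac14\int W''\varphi^2>0,\qquad\beta=\tfrac12\int W'\varphi^2>0,\qquad B(G,H)=\int W'G'H.$$
For a large integer $\Omega$ and $1\le k\le K^2$, define
$$C_k(u)=\varphi(u)\cos(k\Omega u),\qquad S_k(u)=\varphi(u)\sin(k\Omega u).$$
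Below, $O^*$ hides polynomial factors in $K$ and constants depending on the weights.

Integrating by parts $r$ times shows that a compactly supported $C^r$ function has integral $O(\Omega^{-r})$ against a sine or cosine whose frequency is a nonzero multiple of $\Omega$. Also, $B(G,G)=-\frac12\int W''G^2$ when $G$ is supported in $[u_0,u_1]$. Expanding products of sines and cosines now gives four estimates:

- $B$ is $O^*(1/\Omega)$ on two of these functions with different indices;
- $B(C_k,C_k)$ and $B(S_k,S_k)$ equal $\alpha+O(1/\Omega)$;
- $B(S_k,C_k)$ and $-B(C_k,S_k)$ equal $\beta k\Omega+O(1)$;
- $\int W'C_k$ and $\int W'S_k$ are $O(\Omega^{-3})$.

Write $M=RR^\top+T$ with $R$ square and $T$ skew-symmetric. Their entries lie in $[-1,1]$. Give each pair $i<j$ its own index $k_{ij}\in\{K+1,\dots,K^2\}$, and set
$$H_i=\sum_{k\le K}\frac{R_{ik}C_k}{\sqrt\alpha}+\sum_{j>i}\frac{T_{ij}S_{k_{ij}}}{\sqrt{\beta k_{ij}\Omega}}+\sum_{j<i}\frac{C_{k_{ji}}}{\sqrt{\beta k_{ji}\Omega}}.$$
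The estimates give
$$B(H_i,H_j)=M_{ij}+O^*(1/\Omega),\qquad\int WH_i'=-\int W'H_i=O^*(\Omega^{-3}).$$
For $r\le2$, the $r$th derivative of $H_i$ is $O^*(\Omega^r)$.

Let the score of $\pi_i$ have distribution function $u+\Omega^{-2}H_i(u)$ on $[0,1]$. This function is increasing once $\Omega$ exceeds a polynomial in $K$. Put $H_p=\sum_jp_jH_j$ and $c(p)=\int_0^1W(F_p)$. By (5) and Taylor's theorem,
$$\Phi_i(p)-c(p)=\Omega^{-2}\int W\big(u+\Omega^{-2}H_p\big)H_i'\,du=\Omega^{-4}\big[(Mp)_i+O^*(1/\Omega)\big].$$
So $\sigma=\Omega^{-4}$ and $\Omega=\mathrm{poly}(K)/\tau$ suffice.

To obtain a finite problem, average the densities over $\Omega^6$ equal cells and round the cell probabilities to rationals. The densities have derivatives $O^*(1)$, so this can be done in polynomial time with total variation error $O^*(\Omega^{-6})$. The fitness changes by the same order. Take the cells as the ordered outcomes. Random tie-breaking is then equivalent to a uniform position within each cell. □

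With incomparable histories, the shape of $W$ no longer matters.

**Lemma 15** *Every Copeland rule with $\lambda\ge3$ and finite $n$ is expressive on Pareto problems.*

*Proof* Any disjoint union of two-element chains is a Pareto order: place the $k$th chain at $(3k,-3k)\prec(3k+1,-3k+1)$. We use one chain for each triple $(q,i,j)$ with $q\le Q$ and $i,j\le K$, together with an isolated point. Put
$$s_{ij}=\frac12+\frac{(\lambda-1)M_{ij}+M_{ji}}{2\lambda}\in[0,1].$$
A rollout of $\pi_i$ first draws $q$ uniformly. For each $j$, it ends at the top of chain $(q,i,j)$ with probability $s_{ij}/(2K)$, and at the bottom of chain $(q,j,i)$ with probability $1/(2K)$. Otherwise it ends at the isolated point. A rollout of $\pi_i$ is thus preferred to one of $\pi_j$ with probability $s_{ij}/(4K^2Q)$.

Except with probability $O(Q^{-2})$, at most one pair among the $n\lambda$ rollouts shares its value of $q$. There is then at most one win. Let $U_1=w_1-1/\lambda>0$. Averaged over tie-breaking, a single win raises the winner's selection probability from $1/\lambda$ by $U_1$, and lowers every other one by $U_1/(\lambda-1)$. Wins among the other offspring do not depend on the first offspring's policy. Hence
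$$\Phi_i(p)=c(p)+\frac{\lambda n^2U_1}{4K^2Q}\sum_j\big((\lambda-1)s_{ij}-s_{ji}\big)p_j+O(Q^{-2}).$$
Since $(\lambda-1)s_{ij}-s_{ji}=(\lambda-2)(1+M_{ij})/2$, the problem implements $M$ with scale $\Theta(1/(K^2Q))$ and error $O(K^2/Q)$. □

### 5.3 Exact racing

The *cycle problem* has $K\ge3$ disjoint two-element chains. Policy $\pi_j$ ends at the top of chain $j$ or at the bottom of chain $j+1$, with equal probability. Thus $\pi_j\gg\pi_{j-1}$, and all pairs that are not neighbors are tied.

**Lemma 16** *Fix a Copeland rule with $\lambda\ge3$ and $n=\infty$. For large $K$, the only equilibrium of the cycle problem is $p^\circ$. The derivative of $\Phi$ at $p^\circ$, restricted to the tangent space of the simplex, has an eigenvalue with positive real part.*

*Proof* All constants depend only on the weights, and selection probabilities are averaged over tie-breaking. Let $U_k=\sum_{i\le k}(w_i-1/\lambda)$, which is positive for $1\le k<\lambda$. Let $r=\sum_jp_jp_{j-1}$ be the probability that one given offspring beats another. Suppose the first offspring is $\pi_j$.

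If no copy of $\pi_{j-1}$ is drawn, the first offspring has no wins. Then $\omega_1=1/\lambda-U_k/(\lambda-k)$, where $k$ is the number of offspring that have a win. We have $k\ge1$ whenever the second offspring beats the third. Therefore
$$\Phi_j(p)\le1-c_1r+c_2p_{j-1}\tag{11}$$
for positive constants $c_1,c_2$.

For a lower bound, choose $j$ such that $x=p_{j-1}$ is the largest coordinate. Put $y=p_{j+1}\le x$ and $z=1-x-y$. Ignoring wins among the other $\lambda-1$ offspring changes $\Phi_j$ by $O(r)$. Suppose these offspring include $a$ copies of $\pi_{j-1}$ and $k$ copies of $\pi_{j+1}$. With those wins ignored,
$$\omega_1-\frac1\lambda=\begin{cases}-U_k/(\lambda-k),&a=0,\\ U_{k+1}/(k+1),&a=1,\\ U_1,&a\ge2.\end{cases}$$
For $1\le k<\lambda$, the cases $(0,k)$ and $(1,k-1)$ together contribute
$$\binom{\lambda-1}{k}z^{\lambda-1-k}y^{k-1}U_k\Big(x-\frac y{\lambda-k}\Big)\ge0$$
to the expectation. The term $k=1$ is at least $U_1xz^{\lambda-2}$, and the case $a\ge2$ contributes at least $U_1x^2$. Since $x\ge1/4$ or $z\ge1/2$, there are positive constants $c_3,c_4$ with
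$$\Phi_j(p)\ge1+c_3\max_ip_i-c_4r.\tag{12}$$

Now let $p$ be an equilibrium, so that $\Phi_i(p)\le1$ with equality on its support. By (12), $\max_ip_i\le c_4r/c_3$, and in particular $r>0$. By (11), $p_{i-1}=0$ would imply $p_i=0$, so $p$ has full support. Applying (11) again gives $\min_ip_i\ge c_1r/c_2$. Hence all equilibria lie in a convex set $\mathcal R=\{p:\max_ip_i\le c_5/K\}$.

Let $\Phi_0$ be the fitness of an imaginary offspring that is tied with every policy. Define $R_j$ by
$$\Phi_j(p)=\Phi_0(p)+\lambda U_1\big[(\lambda-1)p_{j-1}-p_{j+1}\big]+R_j(p).\tag{13}$$
Then $R_j$ is the expectation of a bounded function of the other $\lambda-1$ offspring. This function vanishes if none of them is a neighbor of $j$. It also vanishes if exactly one is a neighbor and there are no wins among them. Only $O(K^{\lambda-3})$ tuples remain. Differentiating their probabilities shows that, on $\mathcal R$, the derivative of $R_j$ in a tangent direction $\delta$ is $O(\|\delta\|_\infty/K)$.

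By symmetry, $p^\circ$ is an equilibrium. For any equilibrium $p=p^\circ+\delta$, subtracting the two instances of (13) gives
$$\lambda U_1\big[(\lambda-1)\delta_{j-1}-\delta_{j+1}\big]=c_0+O(\|\delta\|_\infty/K),$$
with $c_0$ independent of $j$. Averaging over $j$ shows that $c_0=O(\|\delta\|_\infty/K)$. For some $j$, the left side has absolute value at least $\lambda U_1(\lambda-2)\|\delta\|_\infty$. Hence $\delta=0$ for large $K$.

Finally, the derivative of $\Phi$ at $p^\circ$ commutes with rotations, and that of $\Phi_0$ vanishes on the tangent space. So the vector $(\zeta^j)_j$, with $\zeta=e^{2\pi\mathrm i/K}$, is an eigenvector. By (13), its eigenvalue is
$$\lambda U_1\big[(\lambda-1)\zeta^{-1}-\zeta\big]+O(1/K),$$
which tends to $\lambda U_1(\lambda-2)>0$. □

*Proof of Theorem 5* For $\lambda=2$, use the cycle problem with $K=3$. For every $n$, the function $v_j$ is a fixed positive multiple of $p_{j-1}-p_{j+1}$, so Lemma 11 applies. For $\lambda\ge3$ and finite $n$, use Lemma 15 and Proposition 13.

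For (a), we use Theorem 1 of Pemantle (1990). It concerns recursions
$$p(t+1)=p(t)+a_t\big(G(p(t))+\xi_t\big),$$
with $G$ smooth, $a_t=\Theta(1/t)$, and bounded martingale differences $\xi_t$. Consider a zero of $G$ at which the derivative has an eigenvalue with positive real part. Suppose that near this zero, the conditional mean of $\langle\xi_t,y\rangle^+$ is bounded away from zero over all unit tangent vectors $y$. The theorem states that convergence to this zero has probability zero.

Here $a_t=1/(N(0)+t+1)$ and $G_j(p)=p_j(\Phi_j(p)-1)$. The derivative of $G$ at $p^\circ$ is $1/K$ times that of $\Phi$. The noise condition holds because, near $p^\circ$, every policy is copied with probability at least $1/(2K)$. By Lemma 16, convergence to $p^\circ$ has probability zero. By Lemmas 3 and 16, no other limit is possible. □

### 5.4 Limits of cheaper rules

*Proof of Proposition 7* On an ordered problem with continuous scores, any rule of the stated kind assigns fixed nonnegative weights to the ranks. Formula (5) holds with the corresponding $W$, which need not be increasing.

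Suppose $W$ is affine, as it always is for $\lambda=2$. Add independent uniform noise from $[0,1]$ to the dice in (8). The margins are unchanged, and $\sum_jv_j=0$. By Lemma 11, the population eventually stays outside $\mathcal O$ with positive probability. On that compact set, $\max_jm_j$ has a positive minimum. This proves (b) and the affine case of (a).

If $W$ is not affine, then $1,u,W$ are linearly independent. Choose a bounded function $\chi$ with $\int\chi=0$, $\int u\chi<0$ and $\int W\chi>0$. Give two policies the score densities $1$ and $1+\eta\chi$. Then $\pi_1\gg\pi_2$. For small $\eta>0$, however, every $p$ satisfies
$$\Phi_2(p)-\Phi_1(p)=\eta\int W\chi+O(\eta^2)>0.$$
The only possible limit is $e_2$, which is not a Condorcet winner.

For (c), let $\pi_1$ score 3 with probability $1-3\eta$, and 0 otherwise. Let $\pi_2$ always score 2. Let $\pi_3$ score 4 with probability $1/2-\eta$, and 1 otherwise. For small $\eta$, we have $\pi_1\gg\pi_2\gg\pi_3\gg\pi_1$, with margins $1-6\eta$, $2\eta$ and $\eta+6\eta^2$. The procedure cannot distinguish the three cyclic relabelings. In one of them it puts expected mass at least $1/3$ on $\pi_2$, and then $\mathbb E\,m_1(p)\ge1/3-O(\eta)$. □

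## 6 Implementation and practical issues

Algorithm 1 needs no step size, but its steps shrink, and we claim no rate for it. A finite-time bound is available with a constant step size $\gamma$ and a mutation rate $\eta$. Start from the uniform population $p^\circ$. If $J$ is the selected policy, update
$$p\leftarrow p+\gamma(e_J-p)+\gamma\eta(p^\circ-p).\tag{14}$$
The middle term is omitted when no offspring is selected.

**Theorem 17** *Assume (M), and let $\epsilon\in(0,1)$, $\eta=\epsilon/2$ and $\gamma=\epsilon^3/(256\lambda^5K^2)$. Then (14) satisfies $\mathbb E\operatorname{gap}(p(t))\le\epsilon$ for every*
$$t\ge\frac{1024\,\lambda^5K^3}{\epsilon^4}\log\frac{4\lambda^4\log K}{\epsilon^2}.$$

This applies to ordered problems whenever $n=1$ and $W$ is convex. It applies to the triple rule on every problem, and (7) then gives $\mathbb E\max_jm_j(p(t))\le b/2+5\epsilon$.

*Proof* By Brouwer's theorem, the expected update has a fixed point $q$. Its coordinates are positive and satisfy $v_j(q)=\eta-\eta/(Kq_j)$. Thus $\operatorname{gap}(q)\le\eta$.

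Let $\xi_j$ be the relative change of $p_j$ in one step, and put
$$X=\sum_j\frac{(q_j-p_j)^2}{p_jq_j}\ge\mathrm{KL}(q\|p).$$
Define $G_j(p)=\Phi_j(p)+\eta/(Kp_j)$. Then $G(q)$ is a constant vector, and $\mathbb E\xi_j=\gamma(G_j(p)-\langle p,G(p)\rangle)$. By (M),
$$\sum_jq_j\mathbb E\xi_j=\gamma\langle q-p,G(p)-G(q)\rangle\ge\gamma\eta X/K.$$

The update preserves $p_j\ge\eta/(2K)$, and $\xi_j\ge-2\gamma\ge-1/2$. Since $\pi_j$ is selected with probability at most $\lambda p_j$,
$$\mathbb E\xi_j^2\le\gamma^2(2\lambda/p_j+12)\le8\lambda\gamma^2/p_j.$$
Now use $-\log(1+\xi)\le-\xi+\xi^2$, together with $\sum_jq_j/p_j\le2K+X$ and $\gamma\le\eta/(16\lambda K)$. The expected change of $\mathrm{KL}(q\|p)$ is at most $-\gamma\eta X/(2K)+16\lambda K\gamma^2$. Hence, for the stated $t$,
$$\mathbb E\,\mathrm{KL}(q\|p(t))\le e^{-\gamma\eta t/(2K)}\log K+\frac{32\lambda K^2\gamma}\eta\le\frac{\epsilon^2}{2\lambda^4}.$$
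Coupling the offspring shows that each $v_j$ is $\lambda^2$-Lipschitz in total variation. Pinsker's and Jensen's inequalities give $\mathbb E\operatorname{gap}(p(t))\le\eta+\epsilon/2=\epsilon$. □

## 7 Related work

Randomized Condorcet winners are called maximal lotteries in social choice (Fishburn 1984) and von Neumann winners in dueling bandits (Dudík et al. 2015). In reinforcement learning, they have been computed by averaging no-regret iterates (Wang et al. 2023; Swamy et al. 2024) and by regularizing toward a reference policy (Munos et al. 2024). Our question is when selection itself converges, and we do not claim better rates than those methods.

The closest work is that of Laslier and Laslier (2017), from whom we take the growing population and the logarithmic potential. They consider deterministic tournaments without ties, where the winner is unique. They prove that reinforcing the winner among three alternatives converges, while reinforcing the winner among two need not. Grilli et al. (2017) find a similar stabilizing effect in ecological models. The two-rollout part of Theorem 6 extends this phenomenon, with a different rule, to stochastic comparisons with ties and non-unique winners. The one-rollout part has to handle comparisons that are dependent through a shared history. On tournaments, the rule of Laslier and Laslier is best-of-three selection with exact racing, so ties are essential in Theorem 5(a). The example used there resembles the hypercycle (Hofbauer and Sigmund 1998).

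Mutation is known to stabilize pairwise selection near a Condorcet winner (Brandl and Brandt 2024). The proof of Theorem 17 adapts the divergence argument used for mutation dynamics by Abe et al. (2022).

Convexity in rank has been used to obtain monotonicity and uniqueness in mean field games (Bayraktar and Zhang 2016), and Lemma 9 is a form of that observation. Lemma 10 is related to the modified Lagrangians of Arrow et al. (1958). To our knowledge, the necessity and hardness statements in Theorem 4, Theorem 5, and the rule (2) with its analysis are new.

Convergence results for Gaussian evolution strategies typically concern deterministic objectives (Akimoto et al. 2022; Gissler 2026; Kimura and Akimoto 2026), where preference cycles cannot occur. Wang and Lu (2026) study the use of a fixed evaluation budget under noise.

## 8 Conclusion and future work

For selection over a finite policy set, more accurate comparisons do not secure convergence, but a suitable selection rule does. With totally ordered histories and single rollouts, the exact condition is that the weight polynomial be convex and not affine. With partial orders, every Copeland rule fails, while a quadratic rule on three offspring converges on all problems.

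Several questions remain. A Gaussian search distribution represents only some randomized policies, and it is open which of our positive results survive that restriction. We have not classified exact racing on problems without ties. Finally, we have made no attempt to optimize the exponents in Theorem 17.

## 9 Appendix

### 9.1 The hardness claim in Proposition 13

Call $x\in[0,1]^d$ an *$\epsilon$-solution* of $(a,B)$ if
$$(s-x_i)(a+Bx)_i\le\epsilon\quad\text{for all }i\text{ and }s\in\{0,1\}.$$
Rubinstein (2018) proves that, for some constant accuracy, finding an approximate Nash equilibrium of a degree-three polymatrix game with two actions per player is PPAD-hard. The payoff difference between a player's two actions is affine in the mixed strategies, with bounded coefficients. After rescaling, his result therefore implies the following.

**Theorem 18** (Rubinstein 2018) *There is $\epsilon_0\in(0,1)$ such that finding an $\epsilon_0$-solution is PPAD-hard for rational $a\in[-1,1]^d$ and $B\in[-1,1]^{d\times d}$.*

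We first make the symmetric part positive semidefinite. Let $G=\lceil5d/\epsilon_0\rceil$, and add variables $y_{ik}$ for $i\le d$ and $1\le k\le G$. Define $(a',B')$ by assigning to $x_i$ and $y_{ik}$, respectively, the affine functions
$$(a+Bx)_i+dx_i-\frac dG\sum_ky_{ik}\qquad\text{and}\qquad\frac dG\Big(x_i-\frac kG\Big).$$
The coupling between $x$ and $y$ is skew-symmetric, and $\|B\|_2\le d$. Hence $B'+B'^\top$ is positive semidefinite.

In a $G^{-3}$-solution of $(a',B')$, the variable $y_{ik}$ is within $1/G$ of $\mathbb I\{x_i>k/G\}$ whenever $|x_i-k/G|\ge1/G$. This excludes at most two indices $k$, so
$$\Big|\frac1G\sum_ky_{ik}-x_i\Big|\le\frac4G.$$
Thus $x$ is a solution of $(a,B)$ with error at most $G^{-3}+4d/G\le\epsilon_0$.

Next we pass from the cube to the simplex. We use a zero-sum game that balances the masses of blocks of strategies, a device familiar from Daskalakis et al. (2009). Add an idle variable if necessary, so that the dimension $L$ of $(a',B')$ is odd. All entries of $a'$ and $B'$ have absolute value at most $L$. Use $K=2L$ strategies $(i,s)$ with $s\in\{0,1\}$, and put
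$$\mu_i=p_{i,0}+p_{i,1},\qquad z_i=Lp_{i,1}.$$
For a small $\theta>0$, define the matrix $M$ by
$$(Mp)_{i,s}=\frac{\mu_{i-1}-\mu_{i+1}}2+\theta s\Big(a'_i\sum_k\mu_k+(B'z)_i\Big)-\theta\sum_ka'_kp_{k,1}.$$
Its entries lie in $[-1,1]$ if $\theta\le1/(6L^2)$. Every real vector $p$ satisfies $p^\top Mp=\theta z^\top B'z/L\ge0$, so $M+M^\top$ is positive semidefinite.

Implement $M$ with error $\tau=\theta^2/4$ and scale $\sigma$, and suppose that $\operatorname{gap}(p)\le\sigma\theta^2/2$. By (9),
$$(Mp)_{i,s}\le p^\top Mp+\theta^2\quad\text{for all }i,s.\tag{15}$$
Taking $s=0$ gives $\mu_{i-1}-\mu_{i+1}\le O(\theta L^2)$ for all $i$. Since $L$ is odd, steps of length two visit the whole cycle, and so $|\mu_i-1/L|=O(\theta L^3)$. For small enough $\theta$, we have $\mu_i\ge1/(2L)$. The numbers $\hat z_i=p_{i,1}/\mu_i\in[0,1]$ then satisfy $|\hat z_i-z_i|=O(\theta L^4)$.

Moving all mass of block $i$ to $(i,s)$ changes the payoff against $p$ by $\theta\mu_i(s-\hat z_i)(a'+B'z)_i$. By (15), this is at most $\theta^2$. Therefore
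$$(s-\hat z_i)(a'+B'\hat z)_i\le2L\theta+O(\theta L^6).$$
Take $\theta$ to be a sufficiently small constant multiple of $G^{-3}L^{-6}$. Then $\hat z$ is a $G^{-3}$-solution of $(a',B')$, and its first $d$ coordinates form an $\epsilon_0$-solution of $(a,B)$. All steps take polynomial time, and the accuracy $\sigma\theta^2/2$ is inverse-polynomial in $d$. □
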